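# Polylogarithmic Width Suffices for Asymmetric Recurrent Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for recurrent temporal-difference learning (Rec-TD), with or without a privileged critic, contain an error of order $m^{-1/2}$ at width $m$. Reaching mean-squared error $\varepsilon$ through these bounds takes width $\varepsilon^{-2}$. We show that polylogarithmic width suffices. For analytic activations such as tanh and inputs of fixed dimension $d$ per step, the finite-width error is at most $\exp(-\Omega(m^{2/(3d+52)}))$, provided half of the units are initialized over a wider range. The update rule is unchanged and trains all weights with one step size. The other terms of the bound keep their orders. The exponent is nearly optimal: every tanh critic with weights bounded by $m$ has worst-case error at least $\exp(-O(m^{2/(3d-8)}))$. For contractive recurrences, the optimal width is therefore $\log^{3d/2+O(1)}(1/\varepsilon)$. We also show that a polynomial error can remain if either the analyticity or the wider initialization is dropped.

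## 1 Introduction

An agent in a partially observable environment must base its decisions on its history, which is commonly summarized by a recurrent network. During training, a simulator often provides more information than the agent will have at deployment. Asymmetric actor-critic methods pass this information to the critic alone (Pinto et al., 2017; Baisero & Amato, 2022; Ebi et al., 2026).

Cayci & Eryilmaz (2025) proved a finite-time, finite-width bound for Rec-TD. Anonymous (2026, Theorem 5.1), our starting point, extends it to critics with a privileged input. After $K$ trajectories with step size $\eta$, both bounds have order

$$\frac1{\eta K}+\eta+\frac1{\sqrt m},$$

plus a truncation term. The width term persists however long one trains. The guarantees we know for feedforward critics also decay polynomially in the width (Cai et al., 2019; Cayci et al., 2021; Tian et al., 2023; Ke et al., 2024; Huang et al., 2026). Such analyses pay for the gap between the network and its linearization at every step.

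Smaller widths are known in other settings. Polylogarithmic width suffices for classification with a margin (Ji & Telgarsky, 2020). Networks with analytic activations approximate analytic functions at exponential-type rates (Mhaskar, 1996; De Ryck et al., 2021; Li et al., 2026). These results do not control TD, whose update is not the gradient of a loss. Our targets also need not be analytic, and they depend on histories of growing dimension.

We make three contributions. First, we replace $m^{-1/2}$ by $\exp(-\Omega(m^{2/(3d+52)}))$ for analytic activations, for every step size and training length, without assuming realizability. With only the original $C^2$ activations and initialization, the same argument gives a dimension-free $O(1/m)$. Second, we develop a comparison argument that cancels the linearization error through the learnable readout. Third, we prove lower bounds showing that the leading coefficient $3/2$ in the width exponent is optimal and that neither added hypothesis can be dropped.

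## 2 Background

This section introduces the decision process and the target of policy evaluation. Appendix A collects the notation.

### 2.1 Informed POMDP

We use the informed POMDP of Lambrechts et al. (2024). A hidden Markov state $s_t$ emits a privileged signal $i_t$, which in turn emits an observation $o_t$. A fixed policy $\pi$ draws the action $a_t$ given the history $h_t=(o_0,a_0,\dots,o_t)$. The reward $r_t$ is a function of $(s_t,a_t)$, and $\gamma\in[0,1)$ is the discount factor. Write $x_t=(o_t,a_t)\in\mathbb R^d$ and $z_t=(h_t,i_t,a_t)$.

**Assumption 1 (Boundedness).** For all $t$, $|r_t|\le r_{\max}$, $\|x_t\|\le1$ and $\|i_t\|\le1$.

**Assumption 2 (Independent trajectories).** Each update uses a fresh trajectory under $\pi$, independent of the initialization and of earlier trajectories.

### 2.2 History-based value functions

Let $Q^\pi$ be the unique bounded solution of the informed Bellman equation

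$$Q_t^\pi(z_t)=\mathbb E\big[r_t+\gamma Q^\pi_{t+1}(z_{t+1})\mid z_t\big].\tag{1}$$

Anonymous (2026) uses (1) for the expected return given $z_t$. The two notions agree when $i_t=s_t$ or $i_t=o_t$, but not for every signal. For example, suppose a hidden fair sign $\xi$ is shown only in $i_0$ and is paid as the reward $r_1$. The expected return at time zero is $\gamma\xi$, whereas (1) gives zero.

We therefore take (1) as the definition. By the tower property, $\mathbb E[Q_t^\pi\mid h_t,a_t]$ is always the ordinary history Q-function, so $Q^\pi$ gives unbiased policy gradients.

## 3 Recurrent Critic Architecture

### 3.1 Asymmetric critic

The activation $\varrho\in C^2(\mathbb R)$ satisfies $\|\varrho^{(k)}\|_\infty\le\varrho_k$ for $k=0,1,2$. A unit with weights $\theta=(w,u)\in\mathbb R\times\mathbb R^d$ computes

$$f_{-1}(\theta)=0,\qquad f_t(\theta)=\varrho\big(wf_{t-1}(\theta)+\langle u,x_t\rangle\big).$$

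The critic has even width $m$, parameters $\vartheta=((\theta_j,b_j)_{j\le m},b_I)$ and output

$$\Phi_t(\vartheta)=\frac1{\sqrt m}\sum_{j=1}^m b_jf_t(\theta_j)+\langle b_I,i_t\rangle .$$

This is the architecture of Anonymous (2026) with the privileged term at unit scale. In that paper the term also carries a factor of order $m^{-1/2}$ and its weights stay near initialization, so its effect vanishes as $m$ grows.

**Assumption 3 (Analytic activation).** $\varrho$ has a bounded holomorphic extension to a strip around the real axis.

This holds for tanh, the logistic function, erf, arctan and sine.

### 3.2 Initialization

Fix $\alpha>0$, let $\mu=\mathrm{Unif}[-\alpha,\alpha]\otimes\mathcal N(0,I_d)$, and set

$$q=\big((1-\gamma)m\big)^{2/(3d+52)},\qquad B=\sqrt q .$$

Let $\mu_B$ be the law of $(w,B\cos\phi_1,\dots,B\cos\phi_d)$, where $w\sim\mathrm{Unif}[-\alpha,\alpha]$ and $\phi_1,\dots,\phi_d\sim\mathrm{Unif}[0,\pi]$ are independent.

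For $j\le m/2$, independently draw $b_{j,0}\sim\mathrm{Unif}[-1,1]$ and $\theta_{j,0}\sim\mu_{\rm init}$. Unit $j+m/2$ receives $(\theta_{j,0},-b_{j,0})$, and $b_{I,0}=0$. Thus $\Phi(\vartheta_0)=0$. The *standard* initialization takes $\mu_{\rm init}=\mu$. The *spread* initialization takes $\mu_{\rm init}=\frac12(\mu+\mu_B)$.

**Definition 3.1 (Reference function class).** Fix a nonzero $\nu=(\nu_w,\nu_u,\nu_b,\nu_I)\succeq0$. The class $\mathcal F_\nu$ consists of the sequences $\Phi_t^\star=\mathcal L(f_t)+\langle b_I^\star,i_t\rangle$, where

$$\mathcal L(f)=\int\big(v_w\,\partial_wf+\langle v_u,\nabla_uf\rangle+v_bf\big)\,d\mu .$$

Here $\|b_I^\star\|\le\nu_I$, and $v_w,v_u,v_b$ are measurable functions of $\theta$ with norms at most $\nu_w,\nu_u,\nu_b$.

This is the tangent class of the earlier analyses, written per unit. We allow each transportation mapping to depend on all of $\theta$.

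## 4 Asymmetric Recurrent Temporal-Difference Learning

For a horizon $T\ge1$, let $\langle F,F'\rangle_\pi=\mathbb E^\pi\sum_{t<T}\gamma^tF_t(z_t)F_t'(z_t)$. The risk is $\mathcal R_T^\pi(\vartheta)=\|\Phi(\vartheta)-Q^\pi\|_\pi^2$.

Given radii $\rho=(\rho_w,\rho_u,\rho_b,\rho_I)$, let $\Omega_\rho$ be the convex set defined by

$$|w_j-w_{j,0}|\le\frac{\rho_w}{\sqrt m},\quad\|u_j-u_{j,0}\|\le\frac{\rho_u}{\sqrt m},\quad|b_j-b_{j,0}|\le\frac{\rho_b}{\sqrt m},\quad\|b_I\|\le\rho_I .$$

Every point of $\Omega_\rho$ is within distance $\|\rho\|$ of $\vartheta_0$. On trajectory $k$, Rec-TD computes

$$g_k=\sum_{t<T}\gamma^t\big(r_t+\gamma\Phi_{t+1}(\vartheta_k)-\Phi_t(\vartheta_k)\big)\nabla\Phi_t(\vartheta_k),\qquad\vartheta_{k+1}=\mathrm{Proj}_{\Omega_\rho}(\vartheta_k+\eta g_k).$$

## 5 Finite-Width Analysis of Rec-TD with an Informed Critic

We state the upper bound, describe the argument behind it, and then give the lower bounds.

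### 5.1 Finite-time bound

Put $\alpha_m=\alpha+\rho_w/\sqrt m$. Define the memory factor, approximation error and terminal error by

$$P=\sum_{j=0}^T(\varrho_1\alpha_m)^j,\qquad\varepsilon_{\rm app}=\inf_{\Phi^\star\in\mathcal F_\nu}\|\Phi^\star-Q^\pi\|_\pi^2,\qquad\omega_{k,T}^2=\mathbb E\big[(\Phi_T(\vartheta_k)-Q_T^\pi)^2\big].$$

The constants $c,C>0$ depend only on $\varrho,\alpha,\rho,\nu,r_{\max}$ and $d$.

**Theorem 5.1 (Finite-time bound of asymmetric Rec-TD).** *Suppose Assumptions 1–2 hold and the radii are positive with $\rho\succeq16\nu$. For all $\eta>0$ and $K\ge1$,*

$$\mathbb E\Big[\frac1K\sum_{k<K}\mathcal R_T^\pi(\vartheta_k)\Big]\le\frac{200\|\nu\|^2}{\eta(1-\gamma)K}+\frac{C\eta P^4}{(1-\gamma)^3}+\frac{\mathcal W_m}{(1-\gamma)^2}+\frac{8\varepsilon_{\rm app}}{1-\gamma}+\frac{2\gamma^{T+1}}{(1-\gamma)K}\sum_{k<K}\omega_{k,T}^2,$$

*where the finite-width error $\mathcal W_m$ is bounded as follows.*

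*(a) Under either initialization, $\mathcal W_m\le CP^6/m$. This constant and the one in the second term do not depend on $d$.*

*(b) Under Assumption 3 and the spread initialization, if $(1-\gamma)m\ge C$, then*

$$\mathcal W_m\le CP^{6(d+3)}\exp\Big(-\frac{c\,((1-\gamma)m)^{2/(3d+52)}}{P^2}\Big).$$

The proof is in Appendix B.2. Theorem 5.1 of Anonymous (2026) has the same form, with $\varepsilon_{\rm app}=0$, radii $\rho\succeq\nu$, smaller numerical constants and $\mathcal W_m=\mathrm{poly}(P)/\sqrt m$. Our bound applies to a uniformly chosen iterate and, by Jensen's inequality, to the average of the predictions.

The exponent involves only $d$, although a history has dimension $d(t+1)$. This is because the proof approximates each unit by a polynomial in its $d+1$ weights. The dimension of the privileged signal does not enter.

**Corollary 5.1 (Polylogarithmic width).** *In the setting of Theorem 5.1(b), let $Q^\pi\in\mathcal F_\nu$ and fix $\gamma$. If $\alpha\varrho_1<1$, the expected average risk is at most $\varepsilon$ with $T=\Theta(\log(1/\varepsilon))$, $K=\widetilde O(\varepsilon^{-2})$, $\eta=K^{-1/2}$ and*

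$$m=O\big(\log^{3d/2+26}(1/\varepsilon)\big).$$

*If $\alpha\varrho_1=1$, the same holds with $m=O(\log^{9d/2+78}(1/\varepsilon))$.*

*Proof.* In the first case $P=O(1)$, and $q=\Theta(\log(1/\varepsilon))$ suffices. In the second, $P\le e(T+1)$ once $\sqrt m\ge T\varrho_1\rho_w$, and $q=\Theta(\log^3(1/\varepsilon))$ suffices. In both cases $\omega_{k,T}\le CP+r_{\max}/(1-\gamma)$ by Lemma C.1, which controls the last term. ∎

### 5.2 Cancelling the linearization error

The usual analysis compares each iterate with one fixed parameter. We add to that parameter a readout correction that depends on the current iterate. The correction appears only in the proof.

Fix the initialization and a point $\bar\vartheta\in\Omega_{\rho/2}$. An *anchor* is a pair consisting of a position and a value function. We use the anchor $\star=(\bar\vartheta,Q^\pi)$ and, for each $\vartheta'\in\Omega_\rho$, the anchor $(\vartheta',\Phi(\vartheta'))$, which we write as $\vartheta'$.

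**Definition 5.1 (Corrector).** A map $\zeta$ is an *$(\epsilon,\lambda)$-corrector* if, for all $\vartheta\in\Omega_\rho$ and all anchors $\mathsf a=(\vartheta',F)$:

1. $\big\|\Phi(\vartheta)+\langle\nabla\Phi(\vartheta),\vartheta'+\zeta(\vartheta,\mathsf a)-\vartheta\rangle-F\big\|_\pi\le\epsilon$.
2. $\zeta(\cdot,\mathsf a)$ is $\lambda$-Lipschitz, $\zeta(\vartheta,\vartheta)=0$ and $\|\zeta(\vartheta,\star)\|\le\lambda$.
3. $\zeta(\vartheta,\mathsf a)$ is supported on the coordinates $b_1,\dots,b_m$, with entries at most $\rho_b/(4\sqrt m)$ in modulus.

**Proposition 5.1 (Rec-TD with a corrector).** *Suppose an $(\epsilon,\lambda)$-corrector exists and $\|g_k\|\le G$ for all $k$. Let $A=\|\bar\vartheta-\vartheta_0\|^2$, and let $J\ge1$ be an integer with $4\lambda J\le\sqrt{1-\gamma}$. With all expectations conditional on the initialization,*

$$\frac{1-\gamma}{2K}\sum_{k<K}\mathbb E\,\mathcal R_T^\pi(\vartheta_k)\le\frac{\frac32A+\lambda}{\eta K}+\eta G^2+3\lambda G\,2^{-J/2}+2\epsilon^2+\frac{\gamma^{T+1}}K\sum_{k<K}\omega_{k,T}^2 .$$

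The proof is in Appendix B.1. A nonlinearity of size $\lambda$ thus leaves a persistent error that is exponentially small in $1/\lambda$.

The difficulty is that $\sum_k\langle\zeta(\vartheta_k,\star),\vartheta_{k+1}-\vartheta_k\rangle$ does not telescope, because $\zeta$ need not be a gradient field. Related results in online learning assume an integrability condition for this reason (Ghai et al., 2022; Barakat et al., 2026; Soleymani et al., 2026). We instead bound the sum by squared increments at $J$ dyadic scales, as in Young's (1936) integral. We then cancel those increments by also comparing with earlier iterates, a device used by Shamir & Zhang (2013) for last-iterate bounds.

### 5.3 Lower bounds on the finite-width error

A *realizable instance* is an informed POMDP with one action that satisfies Assumption 1 with $r_{\max}=4$ and has $Q^\pi\in\mathcal F_{(0,1,0,0)}$.

**Theorem 5.2 (Width lower bounds).** *Fix $\alpha,\gamma,T$ and an even $m\ge2$.*

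*(a) Let $\varrho=\tanh$ and $d\ge3$. On some realizable instance, every $\vartheta$ with entries in $[-m,m]$ satisfies*

$$\mathcal R_T^\pi(\vartheta)\ge\exp\big(-Cm^{2/(3d-8)}\big).$$

*(b) Let $\varrho=\tanh$, fix $\rho$, and use the standard initialization. On some realizable instance, $\inf_{\Omega_\rho}\mathcal R_T^\pi\ge m^{-C}$ with probability at least $1/2$.*

*(c) For $d=1$, there are an admissible $C^2$ activation and a realizable instance on which $\mathcal R_T^\pi(\vartheta)\ge cm^{-8}$ for every $\vartheta$.*

The proof is in Appendix B.3. Part (a) holds regardless of the training algorithm. Together with Corollary 5.1, it places the optimal width for tanh and $\alpha<1$ between $\log^{3d/2-4}(1/\varepsilon)$ and $\log^{3d/2+26}(1/\varepsilon)$, up to constants. Parts (b) and (c) show that Theorem 5.1(b) fails without either of its added hypotheses.

The counting in (a) follows the tradition of lower bounds for ridge functions (Maiorov, 1999). The limitation behind (b), bounded inner weights, was studied for random networks by Li et al. (2020).

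## 6 Conclusion

With a learnable readout, an analytic activation and a spread initialization, Rec-TD attains its $K^{-1/2}$ guarantee at polylogarithmic width whenever $\alpha\varrho_1\le1$. For contractive tanh recurrences, the power of the logarithm is optimal up to an additive constant.

The result concerns fixed $d$, and we have not optimized its constants for practical widths. It leaves the rate in $K$ unchanged. When $\alpha\varrho_1>1$, the bound holds for each $T$, but $P$ grows exponentially with $T$, as in earlier work. Closing the additive gap in the exponent and treating the actor's width remain open.

## A Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write $\|f\|_{C^k}=\max_{j\le k}\sup\|\nabla^jf\|$, and $\varphi$ for the standard Gaussian density in the relevant dimension.

For a function $f$ of the unit weights, define

$$\mathcal N_\vartheta(f)=\frac1{\sqrt m}\sum_jb_jf(\theta_j),\qquad\Lambda_{\vartheta,\vartheta'}(f)=\mathcal N_{\vartheta'}(f)-\mathcal N_\vartheta(f)-\langle\nabla_\vartheta\mathcal N_\vartheta(f),\vartheta'-\vartheta\rangle .$$

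Then $\mathcal N_{\vartheta_0}=0$. Since the privileged term is linear, $\Lambda_{\vartheta,\vartheta'}(f_t)$ is the Taylor remainder of $\Phi_t$. We also use

$$\mathcal C=[-\alpha,\alpha]\times[-B,B]^d,\qquad\mathcal C^+=[-\alpha_m,\alpha_m]\times\Big[-B-\frac{\rho_u}{\sqrt m},\,B+\frac{\rho_u}{\sqrt m}\Big]^d .$$

Let $\bar\mu$ be $\frac12(\mu+\mu_B)$ conditioned on $\mathcal C$. It dominates both $\frac12\mu|_{\mathcal C}$ and $\frac12\mu_B$. Let $\mathcal P$ be the space of polynomials in $\theta$ of degree at most $n=\lceil q^{3/2}\rceil$ in each variable. It carries the inner product of $L^2(\bar\mu)$, and $\|p\|_1,\|p\|_2$ denote norms with respect to $\bar\mu$.

## B Proofs

This appendix proves the results of Section 5. It uses the lemmas of Appendix C and the classical facts of Appendix D.

### B.1 Proof of Proposition 5.1 (Rec-TD with a corrector)

Write $\Delta_k=\vartheta_{k+1}-\vartheta_k$, so that $\|\Delta_k\|\le\eta G$. Set

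$$\kappa=\tfrac12\sqrt{1-\gamma},\qquad n_0=\big\lceil2^{-J/2}/(\eta G)\big\rceil .$$

**Step 1: the comparator.** Draw $\sigma$ uniformly from $\{0,\dots,n_02^{J-1}-1\}$, independently of the algorithm. For $0\le l<J$, the grid $\sigma+n_02^l\mathbb Z$ cuts $[0,K)$ into *level-$l$ blocks*. Each block of level $l\ge1$ is the union of one or two blocks of level $l-1$.

For a block $I=[k_1,k_2)$, put $\Delta_I=\vartheta_{k_2}-\vartheta_{k_1}$. Let $V_l$ be the sum of $\|\Delta_I\|^2$ over level-$l$ blocks, and let $V=\sum_{l<J}V_l$. Let $N$ be the number of blocks of level $J-1$.

If $[k_1,k_2)$ is the level-$l$ block containing $k$, set $\mathsf a_{l,k}=\vartheta_{k_1}$ when $k_1\ge1$, and $\mathsf a_{l,k}=\star$ when $k_1=0$. For an anchor $\mathsf a$ with position $\vartheta'$, write $Y_k(\mathsf a)=\vartheta'+\zeta(\vartheta_k,\mathsf a)$. Define

$$y_k=(1-\kappa)Y_k(\star)+\frac\kappa J\sum_{l<J}Y_k(\mathsf a_{l,k}).$$

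The position $\bar\vartheta$ has weight at least $1/2$, so the combination of positions lies in $\Omega_{3\rho/4}$. Property 3 then gives $y_k\in\Omega_\rho$. Also, $(\vartheta_k,y_k)$ is independent of trajectory $k$.

**Step 2: a lower bound in expectation.** Condition on $\sigma$ and the trajectories before $k$. Put

$$e=\Phi(\vartheta_k)-Q^\pi,\qquad e_t^+=\gamma e_{t+1},\qquad\xi_k=e+\langle\nabla\Phi(\vartheta_k),y_k-\vartheta_k\rangle .$$

We extend $\langle\cdot,\cdot\rangle_\pi$ to processes such as $e^+$ by the same formula. The $t$-th component of $\xi_k-e$ is a function of $z_t$, so (1) gives

$$\begin{aligned}2\,\mathbb E\langle g_k,y_k-\vartheta_k\rangle&=2\langle e-e^+,e-\xi_k\rangle_\pi\\&=\|e\|_\pi^2-\|e^+\|_\pi^2+\|e-e^+-\xi_k\|_\pi^2-\|\xi_k\|_\pi^2\\&\ge(1-\gamma)\|e\|_\pi^2-\gamma^{T+1}\mathbb Ee_T^2-\|\xi_k\|_\pi^2 .\end{aligned}$$

This is a trajectory version of the splitting identity of Liu & Olshevsky (2021).

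Let $F_{l,k}$ be the value function of $\mathsf a_{l,k}$. Property 1 and convexity give

$$\|\xi_k\|_\pi^2\le2\epsilon^2+\frac{2\kappa^2}J\sum_{l<J}\|F_{l,k}-Q^\pi\|_\pi^2 .$$

Anchors equal to $\star$ contribute zero. An index $k_1\ge1$ starts a level-$l$ block with probability $1/(n_02^l)$, independently of the iterates, and that block has length at most $n_02^l$. Hence, for each $l$,

$$\sum_k\mathbb E\|F_{l,k}-Q^\pi\|_\pi^2\le\sum_k\mathbb E\,\mathcal R_T^\pi(\vartheta_k).$$

Since $2\kappa^2=(1-\gamma)/2$, we obtain

$$2\sum_k\mathbb E\langle g_k,y_k-\vartheta_k\rangle\ge\frac{1-\gamma}2\sum_k\mathbb E\,\mathcal R_T^\pi(\vartheta_k)-2K\epsilon^2-\gamma^{T+1}\sum_k\omega_{k,T}^2 .\tag{2}$$

**Step 3: the contribution of the positions.** The projection is nonexpansive and $y_k\in\Omega_\rho$, so

$$2\eta\langle g_k,y_k-\vartheta_k\rangle\le2\langle\Delta_k,y_k-\vartheta_k\rangle-\|\Delta_k\|^2+\eta^2G^2 .\tag{3}$$

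The right side is affine in $y_k$, so we may treat positions and corrections separately. For a fixed position $\vartheta'$,

$$\sum_{k_1\le k<k_2}\big(2\langle\Delta_k,\vartheta'-\vartheta_k\rangle-\|\Delta_k\|^2\big)=\|\vartheta_{k_1}-\vartheta'\|^2-\|\vartheta_{k_2}-\vartheta'\|^2 .$$

For $\bar\vartheta$ on $[0,K)$, this is at most $A$. For a block anchored at its first iterate, it equals $-\|\Delta_I\|^2$. For an initial block, it equals $A-\|\vartheta_{k_2}-\bar\vartheta\|^2\le2A-\frac12\|\Delta_I\|^2$. The positions therefore contribute at most

$$(1-\kappa)A+\frac\kappa J\sum_{l<J}\Big(2A-\frac{V_l}2\Big)\le\frac32A-\frac\kappa{2J}V .\tag{4}$$

**Step 4: the contribution of the corrections.** For a $\lambda$-Lipschitz map $Z$ and a block $I=[k_1,k_2)$, let

$$\Sigma_Z(I)=\sum_{k\in I}\langle Z(\vartheta_k)-Z(\vartheta_{k_1}),\Delta_k\rangle .$$

At level zero, $2\Sigma_Z(I)\le\lambda\eta^2G^2(n_0-1)|I|$. If $I$ splits at $k'$ into $I_1$ and $I_2$, then

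$$2\big(\Sigma_Z(I)-\Sigma_Z(I_1)-\Sigma_Z(I_2)\big)=2\langle Z(\vartheta_{k'})-Z(\vartheta_{k_1}),\Delta_{I_2}\rangle\le\lambda\big(\|\Delta_{I_1}\|^2+\|\Delta_{I_2}\|^2\big).$$

Apply this recursively inside each level-$l$ block, with $Z=\zeta(\cdot,\mathsf a)$ for the anchor $\mathsf a$ of that block. The sum of $2\Sigma_Z(I)$ over these blocks is at most

$$\lambda\sum_{l'<l}V_{l'}+\lambda\eta^2G^2(n_0-1)K .$$

It remains to add the terms $2\langle Z(\vartheta_{k_1}),\Delta_I\rangle$. By property 2, such a term vanishes if $\mathsf a=\vartheta_{k_1}$, and is at most $\lambda(1+\|\Delta_I\|^2)$ if $\mathsf a=\star$. Consequently,

$$2\sum_k\langle\zeta(\vartheta_k,\mathsf a_k),\Delta_k\rangle\le\lambda\big(V+N+\eta^2G^2(n_0-1)K\big)\tag{5}$$

for each sequence $\mathsf a_k=\mathsf a_{l,k}$. Using the blocks of level $J-1$, the same bound holds for $\mathsf a_k\equiv\star$.

**Step 5: conclusion.** Sum (3) over $k$ and insert (4) and (5). The coefficient of $V$ is $\lambda-\kappa/(2J)\le0$. By the choice of $n_0$,

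$$\mathbb EN\le1+2\eta GK2^{-J/2},\qquad\eta^2G^2(n_0-1)\le\eta G2^{-J/2}.$$

Thus

$$2\eta\sum_k\mathbb E\langle g_k,y_k-\vartheta_k\rangle\le\tfrac32A+\lambda+3\lambda\eta GK2^{-J/2}+\eta^2G^2K .$$

Combining this with (2) and dividing by $\eta K$ proves the claim. ∎

### B.2 Proof of Theorem 5.1 (Finite-time bound of asymmetric Rec-TD)

Fix $\Phi^\star\in\mathcal F_\nu$ and put $\varepsilon_\star=\|\Phi^\star-Q^\pi\|_\pi^2$. It suffices to prove the bound with $\varepsilon_\star$ in place of $\varepsilon_{\rm app}$. By Lemma C.1 we may take $G=CP^2/(1-\gamma)$.

**Part (a).** Let $\chi=d\mu/d\mu_{\rm init}\le2$. Define $\bar\vartheta\in\Omega_{4\nu}$ by $\bar b_I=b_I^\star$ and

$$\bar\theta_j=\theta_{j,0}+\frac{2\,\mathrm{sgn}(b_{j,0})}{\sqrt m}(\chi v_w,\chi v_u)(\theta_{j,0}),\qquad\bar b_j=b_{j,0}+\frac{(\chi v_b)(\theta_{j,0})}{\sqrt m}.$$

Put $\widehat{\mathcal L}(f)=\langle\nabla\mathcal N_{\vartheta_0}(f),\bar\vartheta-\vartheta_0\rangle$. For a fixed trajectory, $\widehat{\mathcal L}(f_t)$ is an average of $m/2$ independent terms bounded by $CP$. Their mean is $\mathcal L(f_t)$, because $\mathbb E|b_{j,0}|=1/2$. The variance of the average is at most $CP^2/m$.

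Take $\zeta=0$ and $\lambda=0$. For an anchor $\vartheta'$, the residual in property 1 is $-\Lambda_{\vartheta,\vartheta'}(f_t)$. For $\star$, it is

$$(\Lambda_{\vartheta_0,\bar\vartheta}-\Lambda_{\vartheta,\bar\vartheta})(f_t)+(\widehat{\mathcal L}-\mathcal L)(f_t)+\Phi_t^\star-Q_t^\pi .$$

By Lemma C.1, each Taylor remainder is at most $CP^3/\sqrt m$ in modulus. Property 1 therefore holds with an initialization-dependent $\epsilon$ satisfying

$$\mathbb E\epsilon^2\le2\varepsilon_\star+\frac{CP^6}{(1-\gamma)m}.$$

Apply Proposition 5.1 with $J=1$ and average over the initialization.

**Part (b).** By hypothesis we may assume that $q$ exceeds any fixed constant. Steps 1–3 take place on the event of Lemma C.3. With $H$ and $M$ from that lemma, the identity $(1-\gamma)m=q^{3d/2+26}$ gives

$$\lambda_0:=\frac{\sqrt H\,M^2}{\sqrt m}\le C\sqrt{1-\gamma}\;q^{-3/2}.\tag{6}$$

Let $\mathcal L_{\mathcal C}$ denote $\mathcal L$ with its integral restricted to $\mathcal C$.

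**Step 1: a reference point that is exact on polynomials.** As $\vartheta$ ranges over $\Omega_{8\nu}$, the functionals $p\mapsto\langle\nabla\mathcal N_{\vartheta_0}(p),\vartheta-\vartheta_0\rangle$ form a compact convex subset of the dual of $\mathcal P$. Its support function is

$$p\mapsto\frac8m\sum_j\Big(\nu_w|b_{j,0}|\,|\partial_wp|+\nu_u|b_{j,0}|\,\|\nabla_up\|+\nu_b|p|\Big)(\theta_{j,0}).$$

Apply (11) to $p$, to $\partial_wp$, and to every directional derivative of $p$ in $u$. Averaging over directions gives (11) for $\|\nabla_up\|$ as well. Since $|b_{j,0}|\le1$, the support function is at least $\mathcal L_{\mathcal C}(p)$ for every $p$.

By the separation theorem, some $\bar\vartheta\in\Omega_{8\nu}\subseteq\Omega_{\rho/2}$ satisfies

$$\langle\nabla\mathcal N_{\vartheta_0}(p),\bar\vartheta-\vartheta_0\rangle=\mathcal L_{\mathcal C}(p)\qquad\text{for all }p\in\mathcal P .$$

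We set $\bar b_I=b_I^\star$, and note that $A\le64\|\nu\|^2$. Define

$$\Lambda_{\vartheta,\star}(f)=\mathcal L_{\mathcal C}(f)-\mathcal N_\vartheta(f)-\langle\nabla\mathcal N_\vartheta(f),\bar\vartheta-\vartheta\rangle .$$

On $\mathcal P$, this functional equals $\Lambda_{\vartheta,\bar\vartheta}-\Lambda_{\vartheta_0,\bar\vartheta}$.

**Step 2: the corrector.** Let $\psi_{\vartheta,\mathsf a}\in\mathcal P$ be the Riesz representer of $\Lambda_{\vartheta,\mathsf a}|_{\mathcal P}$. Between two points of $\Omega_\rho$, each unit moves by at most $C/\sqrt m$. Taylor's formula and (7) give

$$|\Lambda_{\vartheta,\vartheta'}(p)|\le\frac C{m^{3/2}}\sup_{\tilde\vartheta\in\Omega_\rho}\sum_j\big(\|\nabla p(\tilde\theta_j)\|+\|\nabla^2p(\tilde\theta_j)\|\big)\le\frac{CM^2}{\sqrt m}\|p\|_2 .$$

The last step uses Cauchy–Schwarz, then (12) and (9) for the derivatives of $p$. Hence $\|\psi_{\vartheta,\mathsf a}\|_2\le CM^2/\sqrt m$ for every anchor.

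Moreover, $\nabla_\vartheta\Lambda_{\vartheta,\vartheta'}(p)=-\nabla^2\mathcal N_\vartheta(p)(\vartheta'-\vartheta)$. By (9) and (12), $\|p\|_{C^2(\mathcal C^+)}\le C\sqrt HM^2\|p\|_2$. Lemma C.1 then shows that $\vartheta\mapsto\psi_{\vartheta,\mathsf a}$ is $C\lambda_0$-Lipschitz.

Define $S_\vartheta:\mathcal P\to\mathbb R^m$ by $(S_\vartheta p)_j=p(\theta_j)/\sqrt m$. The same $C^2$ bound shows that $\vartheta\mapsto S_\vartheta$ is $C\lambda_0$-Lipschitz. By (10), its least singular value is at least $2^{-1/2}-C\lambda_0\ge1/2$ throughout $\Omega_\rho$. Set

$$W_\vartheta=S_\vartheta(S_\vartheta^*S_\vartheta)^{-1},\qquad\zeta(\vartheta,\mathsf a)=W_\vartheta\psi_{\vartheta,\mathsf a},$$

and place $\zeta$ in the coordinates $b_1,\dots,b_m$. We have $\|W\|\le2$ and

$$dW=(\mathrm{Id}-WS^*)\,dS\,(S^*S)^{-1}-W\,dS^*\,W .$$

Since $\mathrm{Id}-WS^*$ is an orthogonal projection, $\|dW\|\le8\|dS\|$. Together with $\psi_{\vartheta,\vartheta}=0$, this proves property 2 with $\lambda=C\lambda_0$.

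The number $\sqrt m\,\zeta_j$ is the value at $\theta_j$ of the polynomial $(S^*S)^{-1}\psi$. By (12), its modulus is at most $C\sqrt HM^2/\sqrt m=C\lambda_0\le\rho_b/4$. This proves property 3.

**Step 3: accuracy.** By construction, the functional

$$\mathcal E(f)=\frac1{\sqrt m}\sum_j\zeta_j(\vartheta,\mathsf a)f(\theta_j)-\Lambda_{\vartheta,\mathsf a}(f)$$

vanishes on $\mathcal P$. Cauchy–Schwarz and Lemma C.1 give $|\mathcal E(f)|\le C\|f\|_{C^1(\mathcal C^+)}$. By Lemma C.2,

$$|\mathcal E(f_t)|\le CP^{3(d+3)}e^{-cq/P^2}.$$

For an anchor $\vartheta'$, the residual in property 1 is exactly $\mathcal E(f_t)$. For $\star$, it is

$$\mathcal E(f_t)+(\mathcal L_{\mathcal C}-\mathcal L)(f_t)+\Phi_t^\star-Q_t^\pi .$$

The middle term is at most $CP\mu(\mathcal C^c)\le CPe^{-q/2}$ in modulus. Property 1 therefore holds with

$$\epsilon^2=2\varepsilon_\star+\frac{CP^{6(d+3)}e^{-cq/P^2}}{1-\gamma}.$$

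**Step 4: conclusion.** Take $J=\lceil q\rceil$. By (6), $4\lambda J\le\sqrt{1-\gamma}$ and $\lambda\le\|\nu\|^2$ for large $q$. Proposition 5.1 now gives the asserted bound on the event of Lemma C.3. Its term $3\lambda G2^{-J/2}$ adds at most $CP^22^{-q/2}$ to $\mathcal W_m$.

The complementary event has probability at most $Ce^{-q/4}/(1-\gamma)$. On it, $|\Phi_t|,|\Phi_t^\star|\le CP$ imply $\mathcal R_T^\pi\le2\varepsilon_\star+CP^2/(1-\gamma)$. The coefficient of $\varepsilon_\star$ is thus at most $8/(1-\gamma)$ on both events, and the remaining term adds at most $CP^2e^{-q/4}$ to $\mathcal W_m$. ∎

### B.3 Proof of Theorem 5.2 (Width lower bounds)

**The instances.** Draw a context $x$ once, take the state to be $(x,t)$, and let $x_t=i_t=x$ for all $t$. In each part we choose a mapping $v_u$, depending only on $u$, with $\|v_u\|\le1$ and $|\Phi_t^\star|\le2$ for all $t$. The rewards $r_t=\Phi_t^\star-\gamma\Phi_{t+1}^\star$ then give $Q^\pi=\Phi^\star$. It suffices to bound the $t=0$ term of the risk, where

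$$\Phi_0(\vartheta)=\frac1{\sqrt m}\sum_jb_j\varrho(\langle u_j,x\rangle)+\langle b_I,x\rangle .$$

**Chebyshev coefficients of tanh.** Let $\mathsf c_k(u)$ be the $k$-th Chebyshev coefficient of $s\mapsto\tanh(us)$ on $[-1,1]$. For $U\ge1$ we claim that

$$|\mathsf c_k(u)|\le2e^{-k/(2U)}\quad(|u|\le U),\qquad|\mathsf c_k(U)|\ge\frac2Ue^{-\pi k/(2U)}\quad(k\text{ odd}).\tag{$*$}$$

The upper bound follows from Fact D.1 with $\tau=1/(2U)$, since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$. For the lower bound, put $y_j=\pi(j+\frac12)/U$ and use the expansions

$$\tanh(Us)=\frac2U\sum_{j\ge0}\frac s{s^2+y_j^2},\qquad\frac s{s^2+y^2}=\frac2{\sqrt{1+y^2}}\sum_{k\text{ odd}}(-1)^{(k-1)/2}e^{-k\,\mathrm{arsinh}\,y}\,\mathsf T_k(s).$$

All $j$ contribute with the same sign, and the term $j=0$ gives the claim.

**Part (a).** In this part only, let $q=C_1m^{2/(3d-8)}$ for a large constant $C_1$. Let $U=\sqrt q$, and choose an odd $k\in[q^{3/2},q^{3/2}+2]$. Draw $x$ uniformly from the unit sphere.

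By $(*)$, the $k$-th Chebyshev coefficient of $h(s)=\tanh(Us)-\tanh s$ has modulus at least $e^{-2q}$. Expand $h=\sum_l\hat h_lN_lG_l$ as in Fact D.4. Since $G_l$ is orthogonal to polynomials of lower degree, $(*)$ gives

$$|\hat h_l|\le4\sum_{j\ge l}e^{-j/(2U)}\le CUe^{-l/(2U)}.$$

The expansion thus converges uniformly. Taking its $k$-th Chebyshev coefficient yields $e^{-2q}\le2\sum_{l\ge k}|\hat h_l|N_l$. The terms with $l>6k$ sum to at most $q^Ce^{-3q}$. Hence some $l\in[k,6k]$ has $|\hat h_l|\ge e^{-3q}$.

Let $Y$ be a spherical harmonic of degree $l$ with $\|Y\|_{L^2}\le1$. For unit vectors $y$ and $1\le r\le U$, set

$$v_u(ry)=\frac{e^{-q}\,Y(y)\,y}{|\mathbb S^{d-1}|\,r^{d-1}\varphi(ry)},$$

and set $v_u=0$ elsewhere. Then $\|v_u\|\le Ce^{-q/2}\sqrt{N_l}\le1$. Integrating along rays gives

$$\Phi_t^\star=e^{-q}\,\mathbb E_{w,y}\big[Y(y)\big(f_t(w,Uy)-f_t(w,y)\big)\big],\qquad\Phi_0^\star=e^{-q}\hat h_lY ,$$

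where $y$ is uniform on the sphere. The realizable targets therefore contain a ball of radius $e^{-4q}$ in an $N_l$-dimensional subspace of $L^2$.

The critics under consideration have at most $Cm$ parameters in $[-m,m]$, and $\vartheta\mapsto\Phi_0(\vartheta)$ is $m^C$-Lipschitz. They are covered by $e^{Cmq}$ balls of radius $e^{-4q}/8$, with $C$ independent of $C_1$.

Suppose every target were within $e^{-4q}/8$ of a critic. Then $e^{Cmq}$ balls of radius $e^{-4q}/4$ would cover the target ball, and comparing volumes would give $4^{N_l}\le e^{Cmq}$. But

$$N_l\ge cq^{3(d-2)/2}=cC_1^{(3d-8)/2}mq,$$

which is a contradiction for large $C_1$. Some target thus has squared distance at least $e^{-8q}/64$ from all these critics.

**Part (b).** Let $x=(s,0,\dots,0)$, where $s$ has the arcsine law on $[-1,1]$. Put $U_0=\sqrt{2\log(2m)}+\rho_u$. By a union bound, with probability at least $1/2$, the first coordinate of every $u_j$ is at most $U_0$ in modulus throughout $\Omega_\rho$.

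Let $U=2\pi U_0$. Take $v_u$ along the first coordinate axis, with value $\mathbf 1_{[0,U]}(u^1)\varphi(U)/\varphi(u^1)$, where $u^1$ is the first coordinate of $u$. Integrating in $u^1$ shows that $|\Phi_t^\star|\le1$ and $\Phi_0^\star=\varphi(U)\tanh(Us)$.

For odd $k\ge3$, $(*)$ shows that the $k$-th Chebyshev coefficient of $\Phi_0^\star-\Phi_0(\vartheta)$ has modulus at least

$$\frac{2\varphi(U)}Ue^{-k/(4U_0)}-2(1+\rho_b)\sqrt m\,e^{-k/(2U_0)}.$$

We have $\varphi(U)/U\ge m^{-C}$. Choosing $k$ near a large constant multiple of $U_0\log m$ makes the first term at least twice the second, while keeping it above $m^{-C'}$. Parseval's identity finishes the proof.

**Part (c).** Let $\varrho$ be the odd primitive of the centered quadratic B-spline. It is a bounded $C^2$ cubic spline with four knots. Take $x\sim\mathrm{Unif}[0,1]$ and $v_u\equiv1$. Gaussian integration by parts gives $\Phi_t^\star=\mathbb E_\mu[uf_t]$, so $|\Phi_t^\star|\le1$. Also,

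$$\Phi_0^\star(x)=\int\varrho'(y)\varphi(y/x)\,dy .$$

On $(0,\infty)$ this function is analytic, bounded and nonconstant, so it is not a polynomial. Its fourth derivative is therefore bounded away from zero on some interval $I\subset(0,1)$.

Every critic is piecewise cubic with at most $4m$ knots. Split $I$ into $8m$ equal cells. At least half have no knot in their interior. On such a cell, Rodrigues' formula and four integrations by parts show that the degree-four Legendre coefficient of the error has modulus at least $cm^{-4}$. The mean-squared error on the cell is then at least $cm^{-8}$. Summing over these cells proves the claim. ∎

## C Auxiliary Results

### C.1 Local continuity of the informed critic

The first lemma is a variant of the estimates of Cayci & Eryilmaz (2025). Its constants do not depend on $d$.

**Lemma C.1 (Derivative bounds).** *For $t\le T$ and $|w|\le\alpha_m$, we have $\|\nabla f_t\|\le CP$ and $\|\nabla^2f_t\|\le CP^3$. For $\vartheta\in\Omega_\rho$ and any $C^2$ function $f$,*

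$$|\mathcal N_\vartheta(f)|+\|\nabla\mathcal N_\vartheta(f)\|\le C\|f\|_{C^1},\qquad\|\nabla^2\mathcal N_\vartheta(f)\|\le C\|f\|_{C^2}/\sqrt m,$$

*with norms taken over the unit weights allowed by $\Omega_\rho$. Consequently $|\Phi_t|,\|\nabla\Phi_t\|\le CP$ and $\|g_k\|\le CP^2/(1-\gamma)$.*

*Proof.* The preactivation has gradient $w\nabla f_{t-1}+(f_{t-1},x_t)$. Thus $\|\nabla f_t\|\le\varrho_1\alpha_m\|\nabla f_{t-1}\|+C$. Differentiating again gives $\|\nabla^2f_t\|\le\varrho_1\alpha_m\|\nabla^2f_{t-1}\|+CP^2$. Unrolling these recursions proves the first two bounds.

The gradient of $\mathcal N_\vartheta(f)$ has blocks $m^{-1/2}(b_j\nabla f,f)(\theta_j)$. Its Hessian is block diagonal, with blocks

$$\frac1{\sqrt m}\begin{pmatrix}b_j\nabla^2f&\nabla f\\\nabla f^\top&0\end{pmatrix}(\theta_j).\tag{7}$$

The remaining claims follow from $|b_j|\le1+\rho_b$, $\mathcal N_{\vartheta_0}=0$ and $\|\vartheta-\vartheta_0\|\le\|\rho\|$. ∎

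### C.2 Polynomial approximation in the weights

**Lemma C.2 (Approximation of a recurrent unit).** *Under Assumptions 1 and 3, for $q\ge1$, every input sequence and every $t\le T$,*

$$\inf_{p\in\mathcal P}\|f_t-p\|_{C^1(\mathcal C^+)}\le CP^{3(d+3)}e^{-cq/P^2}.$$

*Proof.* By Cauchy's estimates there is $s_0>0$ such that, for real $y$ and complex $|h|\le s_0$,

$$|\varrho(y+h)-\varrho(y)|\le\varrho_1|h|+C|h|^2 .\tag{8}$$

Fix $\theta\in\mathcal C^+$ and a complex vector $z$ with $\|z\|\le r:=c_0/P^2$, where $c_0$ is a small constant. Put $D_t=|f_t(\theta+z)-f_t(\theta)|$ and $C_0=\varrho_1(\varrho_0+2)+1$. We show by induction that

$$D_t\le C_0r\sum_{j\le t}(\varrho_1\alpha_m)^j .$$

The claim holds for $t=-1$. If it holds at $t-1$, then $D_{t-1}\le C_0rP\le1$. The change $h$ in the preactivation satisfies

$$|h|\le\alpha_mD_{t-1}+(\varrho_0+2)r\le CrP .$$

For small $c_0$, this gives $|h|\le s_0$ and makes the quadratic term in (8) at most $r$. Hence $D_t\le\varrho_1\alpha_mD_{t-1}+C_0r$, which completes the induction.

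It follows that $f_t$ is holomorphic and bounded by $\varrho_0+1$ within distance $r$ of $\mathcal C^+$. Rescale $\mathcal C^+$ to $[-1,1]^{d+1}$. Fact D.1 applies with $\tau=c/(BP^2)$, so the Chebyshev coefficient of multi-degree $\beta$ is at most $Ce^{-\tau|\beta|}$. The corresponding basis polynomial has $C^1$ norm at most $C(1+|\beta|)^2$. Truncating the series to $\mathcal P$ leaves an error of at most

$$C\sum_{|\beta|>n}(1+|\beta|)^2e^{-\tau|\beta|}\le C\tau^{-(d+3)}e^{-\tau n/2}.$$

Finally, $\tau n\ge cq/P^2$ and $\tau^{-1}=CP^3(q/P^2)^{1/2}$. The power of $q/P^2$ is absorbed by decreasing $c$. ∎

### C.3 Sampling polynomials at the initial weights

The $L^2$ estimate below follows Cohen et al. (2013). The $L^1$ estimate adapts an argument of Talagrand (1990) and Cohen & Peng (2015).

**Lemma C.3 (Sampling inequalities).** *Let $q\ge C$. There are $H,M\ge1$ with $H\le Cq^{3d/2+3}$ and $M\le Cq^5$ such that, for all $p\in\mathcal P$ and all multi-indices $\beta$,*

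$$\sup_{\mathcal C}|p|\le\sqrt H\|p\|_2,\qquad\|\partial^\beta p\|_2\le M^{|\beta|}\|p\|_2 .\tag{9}$$

*Under the spread initialization, with probability at least $1-Ce^{-q/4}/(1-\gamma)$, all $\theta_{j,0}$ lie in $\mathcal C$ and the following hold for all $p\in\mathcal P$ and $\vartheta\in\Omega_\rho$:*

$$\tfrac12\|p\|_2^2\le\frac1m\sum_jp(\theta_{j,0})^2\le\tfrac32\|p\|_2^2,\tag{10}$$

$$\int_{\mathcal C}|p|\,d\mu\le\frac8m\sum_j|b_{j,0}\,p(\theta_{j,0})|,\tag{11}$$

$$\sup_{\mathcal C^+}|p|\le C\sqrt H\|p\|_2,\qquad\frac1m\sum_jp(\theta_j)^2\le C\|p\|_2^2 .\tag{12}$$

*Proof.* **Proof of (9).** Applying Fact D.1 in each variable and using $\bar\mu\ge\mu_B/2$ gives the first bound with $H=2(n+1)^2(2n+1)^d$.

The measure $\bar\mu$ is a positive combination of two product measures, so it suffices to check the second bound in one variable. For the uniform or arcsine law on an interval of half-length $h$, Fact D.1 gives

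$$\|p'\|_{L^2}\le\|p'\|_\infty\le n^2(n+1)h^{-1}\|p\|_{L^2}.$$

For the Gaussian weight on $[-B,B]$, apply the uniform case on subintervals of length between $1/B$ and $2/B$. On each, the density varies by a factor of at most $e^2$. Thus $M=CBn^3$ works.

**Proof of (10).** Some unit starts outside $\mathcal C$ with probability at most $dme^{-q/2}\le Ce^{-q/4}/(1-\gamma)$. Condition on the complement. The first $m/2$ units are then independent with law $\bar\mu$. By Fact D.2, (10) fails with probability at most $2(n+1)^{d+1}e^{-cm/H}$. This is at most $Ce^{-q}$, since $m/H\ge cq^{23}$.

**Proof of (11).** Let $\mathsf K$ be the reproducing kernel of $\mathcal P$. By (9), $|\mathsf K|\le H$ on $\mathcal C\times\mathcal C$, and $\int\mathsf K(\cdot,\theta)^2d\bar\mu=\mathsf K(\theta,\theta)\le H$. With independent random signs $\sigma_j$, define

$$Z=\sup_{\|p\|_1\le1}\Big|\frac2m\sum_{j\le m/2}|b_{j,0}p(\theta_{j,0})|-\frac{\|p\|_1}2\Big|,\qquad X=\frac2m\sum_{j\le m/2}\sigma_jb_{j,0}\mathsf K(\theta_{j,0},\cdot).$$

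The reproducing property gives $\frac2m\sum_{j\le m/2}\sigma_jb_{j,0}p(\theta_{j,0})=\int pX\,d\bar\mu$. Fact D.3 therefore yields, for $s>0$,

$$\mathbb Ee^{sZ}\le\mathbb E\exp\big(4s\sup_{\mathcal C}|X|\big).$$

By Markov's polynomial inequality, there is a fixed grid of $Cn^{2d+2}$ points on which every polynomial in $\mathcal P$ attains half of its supremum norm. At each grid point $\theta$, $X(\theta)$ is an average of $m/2$ independent centered variables whose modulus and variance are at most $H$. Hence $\mathbb Ee^{\pm8sX(\theta)}\le e^{128s^2H/m}$ for $s\le m/(16H)$.

Summing over the grid and taking $s=m/(1024H)$ gives

$$\mathbb P(Z\ge1/4)\le Cn^{2d+2}e^{-cm/H}\le Ce^{-q}.$$

When $Z<1/4$, we have $\frac1m\sum_j|b_{j,0}p(\theta_{j,0})|\ge\frac14\|p\|_1\ge\frac18\int_{\mathcal C}|p|\,d\mu$.

**Proof of (12).** Let $\delta=\|\rho\|/\sqrt m$. For $\|z\|_\infty\le\delta$, Taylor's formula gives

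$$|p(\theta+z)|\le\sum_\beta\frac{\delta^{|\beta|}}{\beta!}|\partial^\beta p(\theta)| .$$

Take either the supremum over $\mathcal C$ or the empirical $L^2$ norm over the initial weights. Bounding each term by (9) and (10) costs a total factor of at most $2e^{(d+1)\delta M}\le C$. ∎

## D External Results

**Fact D.1 (Polynomial inequalities; see Trefethen, 2013).** Let $p$ have degree at most $n$ on $[-1,1]$. Markov's inequality states that $\|p'\|_\infty\le n^2\|p\|_\infty$. Expanding in Legendre or Chebyshev polynomials gives $\|p\|_\infty\le(n+1)\|p\|_{L^2}$ for the uniform law and $\|p\|_\infty\le\sqrt{2n+1}\|p\|_{L^2}$ for the arcsine law.

Let $E_\tau$ be the filled ellipse with foci $\pm1$ and semi-axes $\cosh\tau$ and $\sinh\tau$. It lies within distance $\sinh\tau$ of $[-1,1]$. If $f$ is holomorphic with $|f|\le1$ on $E_\tau^D$, its coefficient on the Chebyshev product $\prod_i\mathsf T_{\beta_i}$ has modulus at most $2^De^{-\tau|\beta|}$, where $|\beta|=\sum_i\beta_i$.

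**Fact D.2 (Matrix Chernoff bound; Tropp, 2012).** Let $X_1,\dots,X_N\in\mathbb R^D$ be i.i.d. with $\mathbb EX_1X_1^\top=\mathrm{Id}$ and $\|X_1\|^2\le H$. For an absolute constant $c>0$, the spectrum of $\frac1N\sum_jX_jX_j^\top$ lies in $[\frac12,\frac32]$ with probability at least $1-2De^{-cN/H}$.

**Fact D.3 (Symmetrization and contraction; Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12).** Let $X_j(p)$ be independent bounded separable processes, let $\sigma_j$ be independent random signs, and let $\Psi$ be convex and increasing. Then

$$\mathbb E\,\Psi\Big(\sup_p\Big|\sum_j\big(|X_j(p)|-\mathbb E|X_j(p)|\big)\Big|\Big)\le\mathbb E\,\Psi\Big(4\sup_p\Big|\sum_j\sigma_jX_j(p)\Big|\Big).$$

**Fact D.4 (Spherical harmonics; Dai & Xu, 2013, Chapter 1).** Let $d\ge3$ and let $y$ be uniform on $\mathbb S^{d-1}$. The spherical harmonics of degree $l\ge1$ form a space of dimension $N_l\asymp l^{d-2}$, on which $\|Y\|_\infty\le\sqrt{N_l}\|Y\|_{L^2}$.

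The Gegenbauer polynomials $G_l$, normalized by $G_l(1)=1$, satisfy $|G_l|\le1$ on $[-1,1]$ and are orthogonal under the law of the first coordinate $y^1$. A continuous $h$ has the $L^2$ expansion $h=\sum_l\hat h_lN_lG_l$, where $\hat h_l=\mathbb E[h(y^1)G_l(y^1)]$. For every harmonic $Y$ of degree $l$ and every unit vector $x$, the Funk–Hecke formula gives $\mathbb E[h(\langle x,y\rangle)Y(y)]=\hat h_lY(x)$.
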